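# Lossless Order-Preserving Desensitization: Optimal Distance-Based Privacy for Stateless Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree boosting uses only the order of feature values. Existing desensitization algorithms for vertical federated learning obtain distance-based differential privacy by corrupting that order. This paper determines how much privacy is possible when the order is kept exactly. We study *stateless* schemes, which apply one secret random nondecreasing map on $\{1,\dots,M\}$ to each value separately. Such a map reveals order and equality, so privacy is required only between columns with the same order pattern.

We construct a scheme with $O(\log(M/\delta))$-bit outputs that is strictly increasing with probability $1-\delta$ and satisfies pure differential privacy at all scales at once. Moving a value by at most $t$, while it stays at distance at least $s$ from the other values, costs $O(\ln(1+t/s))$. This is optimal up to a constant factor for $s,t\le M/\log_2 M$ and large $M$, even against schemes with $M$-bit outputs and error $M^{-4}$. For unit moves we prove a phase transition. If $\epsilon>\ln 8$, logarithmic output length suffices. If $\epsilon<\ln 2$, the length must be a tower of exponentials of height $\frac12\log_2\min(M,1/\delta)-O_\epsilon(1)$, where $\delta$ bounds both the privacy and the correctness error.

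## 1 Introduction

In vertical federated learning, one party holds the labels of a set of samples and other parties hold their features. Boosted trees suit this setting because they can be trained from comparisons alone. A feature holder can therefore replace each value by a surrogate with the same order and leave the training to the label holder.

Two technologies produce such surrogates. *Order-Preserving Encryption* (OPE) [1] keeps the order exactly. Its ideal security notion, that nothing else is revealed, is unattainable for stateless schemes with short ciphertexts [2], and a random increasing map leaks about half of the bits of a random plaintext [3]. *Distance-based local differential privacy* (dLDP) gives a worst-case guarantee by adding noise. OP$\epsilon$ [4] and OpBoost [5] follow this route and accept errors in the order.

Li et al. [5] define strict order preservation, point out that its leakage lacks an accepted quantitative measure, and then relax it to a probabilistic notion. This raises the question we answer: can a strictly order-preserving algorithm satisfy distance-based privacy, and with what parameters?

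**Observation.** A guarantee that covers changes of order must cause order errors. For independent $\epsilon$-dLDP reports of two values at distance $s$, exchanging the values shows that the reports are tied or inverted with probability at least $1/(1+e^{2\epsilon s})$. This argument says nothing about the *distances* between values. Tree boosting does not need them, yet OPE leaks them.

Hiding distances is difficult for a different reason. If the map is a sum of independent positive increments, an unusually small output gap is strong evidence of a small input gap. Pure privacy requires every output, however unusual, to have a comparably likely explanation under each nearby input.

**Contribution.** The results are as follows.

***A private scheme at all scales.*** Rotation-map has $O(\log(M/\delta))$-bit outputs and is strictly increasing with probability $1-\delta$. Between two columns with the same order pattern and gaps $d_i$ and $d_i'$, its privacy loss is at most $C\sum_i|\ln(d_i/d_i')|$ (Theorems 4.1 and 4.2). There is no additive privacy error and no assumption on the data. The constant $C$ is absolute but large: our proof gives $10^5$.

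***A matching lower bound.*** Suppose that one of $s,t$ divides the other. If a stateless scheme protects moves of size $t$ at separation $s$ with $e^\epsilon$ bounded below $1+t/s$ and sufficiently small error, its outputs have tower length (Theorem 5.1). Hence the optimal loss is $\Theta(\ln(1+t/s))$ in the range stated in the abstract (Corollary 5.2). In particular, the distance-based relaxation is necessary. With short outputs and small error, protecting every order-preserving replacement of one value requires $\epsilon\ge(1-o(1))\ln M$.

***A phase transition.*** Heap-map achieves any loss above $\ln 8$ per unit of $\ell_1$ distance with logarithmic length (Theorem 4.3). Below $\ln 2$, the required length is a tower (Corollary 5.3).

## 2 Preliminaries

### 2.1 Order-Preserving Desensitization Algorithm

Write $[M]=\{1,\dots,M\}$, with $M\ge2$.

**Definition 2.1** (*Stateless scheme*). A scheme of length $L$ is a random nondecreasing map $f:[M]\to\{0,\dots,2^L-1\}$ whose law does not depend on the data. It is *$\delta$-correct* if it is strictly increasing with probability at least $1-\delta$.

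The randomness of $f$ is the secret key. A column is released by applying $f$ to every entry. Two columns have the same *order pattern* if all comparisons between their entries, including equalities, agree. For such columns it suffices to compare the lists of distinct values. From now on a column is therefore a tuple $X=(x_1<\dots<x_n)$.

### 2.2 Differential Privacy

**Definition 2.2** (*Privacy at scale $(s,t)$*). Two columns are $(s,t)$-neighbors if consecutive entries are at least $s$ apart in both, and the columns differ in one entry, by at most $t$. A scheme is $(\epsilon,\delta)$-private at $(s,t)$ if all such neighbors $X,X'$ and all sets $A$ satisfy
$$\Pr[f(X)\in A]\le e^\epsilon\Pr[f(X')\in A]+\delta .$$

**Definition 2.3** (*Relative distance*). Put $x_0=-M$, $x_{n+1}=2M+1$ and $d_i=x_{i+1}-x_i$. For two columns of equal length, let
$$D(X,X')=\sum_{i=0}^n\left|\ln (d_i/d_i')\right| .$$

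The two outer gaps exceed $M$. Thus $(s,t)$-neighbors with $s\le M$ satisfy $D(X,X')\le2\ln(1+t/s)$.

### 2.3 Tree Boosting

We call a trainer *comparison-based* if it accesses each feature only by comparing its values, and chooses split points among the training values. Exact greedy boosting with this choice of split points is an example.

## 3 System Overview

**Architecture.** As in [5], Party A holds the labels and Party B holds numerical features. Party B keeps an independent key for each feature.

**Execution Workflow.** Party B sends the desensitized training values and Party A trains on them. Later samples are desensitized with the same keys, either for prediction or for further training.

If the complete data set is known in advance, sending exact ranks already reveals only the order. Stateless schemes address the other case, in which values arrive separately or on different devices and released outputs cannot be revised.

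## 4 Proposed Algorithms

### 4.1 Rotation-Map

The algorithm finds the address of $x$ in a random search tree and distorts that address by random tree rotations. Each node stores its rotations as a formal expression. An unbalanced tree can then be rebalanced by recording the correction in an expression, with no change to any output. This supplies the alternative explanations that pure privacy needs.

Let $\mathbb S=\{0,1\}^{\mathbb N}$, ordered lexicographically. Define the increasing bijection $\rho$ of $\mathbb S$ by
$$\rho(00w)=0w,\qquad \rho(01w)=10w,\qquad \rho(1w)=11w .$$
For a map $h$ of $\mathbb S$ and a bit $j$, let $h^{(j)}$ send $jw$ to $j\,h(w)$ and fix the strings that start with the other bit.

A *term* is the symbol $\mathsf e$, or an expression $\langle\tau,\tau'\rangle_+$ or $\langle\tau,\tau'\rangle_-$ built from two terms. It represents an increasing bijection of $\mathbb S$:
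$$[\mathsf e]=\mathrm{id},\qquad
[\langle\tau,\tau'\rangle_+]=[\tau]\circ[\tau']^{(1)}\circ\rho,\qquad
[\langle\tau,\tau'\rangle_-]=[\tau]\circ[\tau']^{(0)}\circ\rho^{-1}.$$
A *random term* is $\mathsf e$ with probability $4/5$. It has each of the other two forms with probability $1/10$, with independent random subterms.

> **Algorithm 1: Rotation-map**
>
> *Key.* For every node $v\in\{0,1\}^*$, independently draw $u_v\sim\mathrm{Beta}(q,q)$, with $q=24$, and a random term $\tau_v$.
>
> 1. Set $I_\emptyset=(-M,2M+1]$.
> 2. If $I_v=(a,b]$, let $c_v=a+u_v(b-a)$, $I_{v0}=(a,c_v]$ and $I_{v1}=(c_v,b]$.
> 3. For $x\in I_{vj}$, define $F_v(x)=[\tau_v]\big(j\,F_{vj}(x)\big)$.
> 4. Return the integer $f(x)$ formed by the first $L$ bits of $F_\emptyset(x)$.

Appendix A.1 shows that the recursion in step 3 almost surely determines $F_v(x)$.

**Theorem 4.1.** *Let $C=10^5$. For every $M$ and $L$, all columns $X,X'$ of equal length, and every set $A$, Rotation-map satisfies*
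$$\Pr[f(X)\in A]\le e^{C\,D(X,X')}\Pr[f(X')\in A].$$
*In particular, it is $(2C\ln(1+t/s),0)$-private at $(s,t)$ for all $s,t\in[M]$ simultaneously.*

*Proof.* See Appendices A.2 and A.3. ∎

**Theorem 4.2.** *For every $\delta\in(0,1/2)$, Rotation-map is $\delta$-correct for some $L=O(\log(M/\delta))$. Evaluating $f(x)$ inspects $O(L)$ nodes in expectation.*

*Proof.* See Appendix A.1. ∎

### 4.2 Heap-Map

At the unit scale, a simpler algorithm has a small explicit constant. Each $x\in[M]$ holds a real interval, initially $[x-1,x)$. For $1\le i<M$ there are two operations.

- Operation $i^+$ discards the interval of $i+1$ and trisects that of $i$. It gives the left third to $i$ and the middle third to $i+1$.
- Operation $i^-$ discards the interval of $i$ and trisects that of $i+1$. It gives the middle third to $i$ and the right third to $i+1$.

The intervals always remain disjoint and in increasing order. Operations whose indices differ by at least two commute. A *heap* is a finite word of operations, considered up to these commutations.

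> **Algorithm 2: Heap-map** (parameters $\epsilon>\ln8$ and $m\in\mathbb N$)
>
> *Key.* Draw a heap $H$ with probability proportional to $e^{-\epsilon|H|}$.
>
> 1. Apply $H$, and let $F_H(x)$ be the midpoint of the final interval of $x$.
> 2. Return $f(x)=\lfloor3^mF_H(x)\rfloor$.

**Theorem 4.3.** *Let $\epsilon>\ln 8$ and $\delta\in(0,1/2)$. For a suitable $m$, Heap-map is $\delta$-correct and has length $O_\epsilon(\log(M/\delta))$. All columns $X,X'$ of equal length and all sets $A$ satisfy*
$$\Pr[f(X)\in A]\le e^{\epsilon\|X-X'\|_1}\Pr[f(X')\in A].$$

*Proof.* See Appendix A.4. ∎

## 5 Theoretical Analysis

### 5.1 Optimality Analysis

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Theorem 5.1.** *Let $s,t$ be positive integers, one dividing the other, and put $k=\max(s/t,t/s)$. Let $\eta\in(0,1]$, and let $h\ge1$ be an integer with $M\ge2^{h+3}\max(s,t)$. Suppose that a scheme of length $L$ is $(\epsilon,\delta)$-private at $(s,t)$, with $\epsilon\ge0$, and that $\Pr[f(x)=f(x+s)]\le\delta$ for every $x\le M-s$. If*
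$$e^\epsilon\le1+(1-\eta)\frac ts\qquad\text{and}\qquad\delta\le\frac{\eta}{k^3\,4^{h+4}},$$
*then $L\ge\mathrm{tow}(h-1)$.*

*Proof.* See Appendix A.5. ∎

The proof applies privacy only to columns of at most $h+3$ values. Its tests use only XOR, bit lengths and equality checks.

**Corollary 5.2.** *Let $M$ be sufficiently large and let $1\le s,t\le M/\log_2M$. Let $\epsilon^*(s,t)$ be the infimum of $\epsilon\ge 0$ over schemes of length at most $M$ that are $M^{-4}$-correct and $(\epsilon,M^{-4})$-private at $(s,t)$. Then*
$$\tfrac14\ln(1+t/s)\ \le\ \ln\!\Big(1+\frac t{4s}\Big)\ \le\ \epsilon^*(s,t)\ \le\ 2C\ln(1+t/s).$$
*One scheme of length $O(\log M)$ attains the upper bound for all $(s,t)$.*

*Proof.* The upper bound follows from Theorems 4.1 and 4.2, and the first inequality follows from concavity.

If $t\ge s$, round $t$ down to a multiple of $s$. Otherwise round $s$ up to a multiple of $t$. Privacy is preserved, $t/s$ decreases by a factor of at most two, and $\max(s,t)\le2M/\log_2M$.

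Take $\eta=1/2$ and the least $h$ with $\mathrm{tow}(h-1)>M$. Then $h=\log^*M+O(1)$ and $k\le M$, so the conditions on $M$ and $\delta$ in Theorem 5.1 hold for large $M$. Its conclusion is false, so its condition on $\epsilon$ must fail. In terms of the original $s$ and $t$, this gives $e^\epsilon>1+t/(4s)$. ∎

Taking $s=1$ and $t=\lfloor M/\log_2M\rfloor$ gives the bound $\epsilon\ge(1-o(1))\ln M$ stated in the introduction.

**Corollary 5.3.** *Fix $\epsilon\ge0$. For $\delta\in(0,1/2)$, consider $\delta$-correct schemes that are $(\epsilon,\delta)$-private at $(1,1)$. If $\epsilon>\ln8$, length $O_\epsilon(\log(M/\delta))$ suffices. If $\epsilon<\ln2$, the length is at least a tower of height $\frac12\log_2\min(M,1/\delta)-O_\epsilon(1)$.*

*Proof.* Apply Theorem 4.3, and Theorem 5.1 with $s=t=1$ and $\eta=2-e^\epsilon$. ∎

Schemes do exist below the transition. Lemma 2.4 of [6] yields one with $\epsilon=0$ and any $\delta>0$, whose range is a tower of height $M-1$ with base polynomial in $M/\delta$.

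### 5.2 Utility Analysis

**Corollary 5.4.** *Desensitize $r$ features with $\delta$-correct schemes and run a comparison-based trainer. With probability at least $1-r\delta$, its prediction on every desensitized input equals the prediction of the plain model, trained with the same coins, on the raw input.*

*Proof.* With this probability all $r$ maps are strictly increasing. Every comparison during training and prediction then has the same outcome in both executions. ∎

## 6 Discussion

### 6.1 Multiple Features Desensitization

With independent keys, losses add. For two tables with the same labels and the same order pattern in each feature, Rotation-map has loss at most $C\sum_jD(X^j,X'^j)$. Here $X^j$ includes every value ever released under the $j$th key, so later releases can shrink the gaps and weaken the guarantee.

### 6.2 Setting of Privacy Parameters

Order and frequencies remain visible, and attacks that need only this information [7] still apply. A value that occurs several times is protected only against moving all its copies together. When the order itself is sensitive, noise as in [4, 5] is required.

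Theorem 4.1 settles the asymptotic question, but its constant is too large for most applications. It assumes a truly random key and exact real arithmetic, and we report no implementation. We also do not locate the unit-scale transition within $[\ln2,\ln8]$.

## 7 Related Works

**Distance-Based Privacy.** Privacy with respect to a general metric is due to Chatzikokolakis et al. [8]. Roy Chowdhury et al. [4] add metric-private noise before applying OPE, and Li et al. [5] design noisy order-preserving mechanisms for tree boosting. Both protect against changes of order, which we do not, and both incur order errors.

**Order-Preserving Encryption.** Boldyreva et al. [2] introduced the big-jump attack, which is also the starting point of our lower bound. Popa et al. [9] achieve ideal security using interaction and mutable ciphertexts. Teranishi et al. [10] obtain indistinguishability of nearby plaintexts with an additive advantage, when the other plaintexts are sufficiently random. Chenette et al. [11] leak the position of the first differing bit of each pair, and the ciphertext expansion of their OPE is essentially necessary for that notion [12, 13]. To our knowledge, no earlier stateless scheme with short outputs has a worst-case multiplicative guarantee like Theorem 4.1.

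**Indistinguishable Order Statistics.** The closest lower bound is due to Gravin, Sun and Tang [6]. They show that tower-size ranges are sufficient, and essentially necessary, for hiding order statistics in total variation. Theorem 5.1 shows that towers persist under a multiplicative loss up to $1+t/s$. Theorem 4.1 shows that they disappear once $\epsilon$ is a constant multiple of $\ln(1+t/s)$.

**Techniques.** Random interval splitting follows Dubins and Freedman [14], and $\rho$ is a generator of Thompson's group $F$ [15]. Our terms are in the spirit of the short encodings of rotation sequences in [16]. Rebalancing by single and double rotations comes from weight-balanced trees [17]. Heaps are due to Viennot [18], and our tail bound for them resembles the witness-tree argument of [19]. The function $\Delta$ in Appendix A.5 comes from the stepping-up lemma of Ramsey theory [20].

## 8 Conclusion

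Exact order preservation is compatible with pure distance-based privacy, provided that privacy is required only for order-preserving changes. For stateless schemes with short outputs and small error, the optimal loss is logarithmic in the ratio between the size of a change and the distance to neighboring values. The sharp constants remain open.

## A Proofs of Theorems

In A.1–A.3 the root of Algorithm 1 may be any bounded interval. Write $F=F_\emptyset$.

### A.1 Proof of Theorem 4.2

Let $|\tau|$ be the number of bracket pairs in $\tau$. A random term is a subcritical branching process with at most two children per node. Its size has mean $1/3$ and a finite exponential moment.

Fix $x$, and let $v_0,v_1,\dots$ be the nodes whose intervals contain $x$. This path is independent of the terms. Put $S_j=\sum_{i<j}|\tau_{v_i}|$. By a Chernoff bound, and since $\mathbb E\max(u_v,1-u_v)\le3/4$,
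$$\Pr[S_j>j/2]\le e^{-cj},\qquad \mathbb E|I_{v_j}|\le(3/4)^j|I_\emptyset| \tag{1}$$
for an absolute constant $c>0$.

The maps $\rho^{\pm1}$ change the length of the common prefix of two strings by at most one. By induction, $[\tau]$ changes it by at most $|\tau|$.

Unroll step 3 of the algorithm $j$ times, and substitute an arbitrary string for $F_{v_j}(x)$. The possible results form a nonempty compact subset of $\mathbb S$, and they all share their first $j-S_j$ bits. These sets are nested. Since $j-S_j\to\infty$ almost surely, they intersect in one point, which defines $F(x)$. The same applies to every $F_v$, and the recursion holds. The first $L$ bits are known once $j-S_j\ge L$. By (1), this takes $O(L)$ steps in expectation.

If $x<x'$, their paths separate almost surely, and $F(x)<F(x')$ because all the maps are increasing. So $f$ is nondecreasing.

Now let $L=2j$. Suppose that $|I_{v_j}|<1$ and $S_j\le j/2$. Then the paths of $x$ and $x+1$ separate before depth $j$, and $F(x)$ and $F(x+1)$ share at most $j+S_j<L$ initial bits. By (1) and a union bound, $f$ fails to be strictly increasing with probability at most $M\big(4M(3/4)^j+e^{-cj}\big)$. This is at most $\delta$ for some $j=O(\log(M/\delta))$. ∎

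### A.2 The Balance Lemma

Define the *balance* of a node by $\beta_v=\min(u_v,1-u_v)$. The next lemma says that no observation of the outputs can make a node likely to be very unbalanced.

**Lemma A.1.** *Let $X$ be a finite subset of the root interval, and let $\Phi$ be a bounded nonnegative measurable function of $(F(x))_{x\in X}$. Let $\Psi$ be a bounded nonnegative measurable function of the variables at nodes other than $v$ and its descendants. Then*
$$\mathbb E[\Psi\Phi/\beta_v]\le12.5\,\mathbb E[\Psi\Phi],\qquad
\mathbb E[\Psi\Phi/\beta_v]\le157\,\mathbb E[\Psi\Phi\beta_v].$$

*Proof.* **Step 1: rotations preserve the outputs.** Let $\omega$ denote the whole key. Suppose that the subtrees at $v0$, $v10$, $v11$ have intervals of lengths $a,b,c$. Define $\mathsf R\omega$ by moving these subtrees, with their intervals and all their variables, to $v00$, $v01$, $v1$. Give $v$ the term $\langle\tau_v,\tau_{v1}\rangle_+$ and give the new node $v0$ the term $\mathsf e$.

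The map $\rho$ sends the new prefixes $00,01,1$ to the old prefixes $0,10,11$. Applying $[\tau_{v1}]^{(1)}$ and then $[\tau_v]$ therefore recovers the old output. So $F$ is unchanged. The map $\mathsf R$ is injective, because both old terms can be read from the new one.

Given $I_v$, the joint density of the two cut points before the rotation is
$$\mathrm B(q,q)^{-2}\,|I_v|^{1-2q}\,(abc)^{q-1}(b+c)^{-q}.$$
After the rotation it is the same expression with $a+b$ in place of $b+c$. The probability of the two terms is multiplied by $\frac1{10}\cdot\frac45=\frac2{25}$. The laws of the three subtrees are unchanged. Hence every nonnegative $G$ satisfies
$$\mathbb E\Big[\Big(\frac{\ell_{\rm old}}{\ell_{\rm new}}\Big)^{q}\,G(\mathsf R\omega)\Big]\le\frac{25}2\,\mathbb E[G(\omega)], \tag{2}$$
where $\ell_{\rm old}=b+c$ and $\ell_{\rm new}=a+b$ are the lengths of the removed node and the created node. The mirror rotation uses $\langle\cdot,\cdot\rangle_-$ and satisfies the same inequality.

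**Step 2: an extremal constant.** Fix $K\ge1$ and put $Y_v=\min(1/\beta_v,K)$. Let $m\le K$ be the least constant such that $\mathbb E[\Phi Y_\emptyset]\le m\,\mathbb E\Phi$ for all root intervals, all $X$ and all $\Phi$.

Condition on the variables outside the subtree at $v$. That subtree is then a fresh copy of the construction on $I_v$, and $\Phi$ is a function of the values of $F_v$ on $X\cap I_v$. Thus
$$\mathbb E[\Psi\Phi Y_v]\le m\,\mathbb E[\Psi\Phi]. \tag{3}$$

**Step 3: bounding $m$.** Scale the root to length one, and let $a,b,c$ be the lengths of nodes $0,10,11$. The event $\beta_\emptyset\ge1/10$ contributes at most $10\,\mathbb E\Phi$ to $\mathbb E[\Phi Y_\emptyset]$. We split the event $a<1/10$ into two cases.

*Case 1: $c\ge1/2$.* Rotate at the root. Then $\ell_{\rm new}\le1/2$ and $\ell_{\rm old}\ge9/10$. The new node $0$ has left fraction $a/\ell_{\rm new}$, so
$$Y_\emptyset(\omega)\le\frac{Y_0(\mathsf R\omega)}{\ell_{\rm new}}\le2\Big(\frac59\Big)^q\Big(\frac{\ell_{\rm old}}{\ell_{\rm new}}\Big)^qY_0(\mathsf R\omega).$$
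By (2) with $G=\Phi Y_0$, and by (3), this case contributes at most $25(5/9)^q\,m\,\mathbb E\Phi$.

*Case 2: $c<1/2$.* Then $b>2/5$. Write $b=b_1+b_2$, where $b_1,b_2$ are the lengths of nodes $100,101$. Apply the mirror rotation at node $1$ and then the rotation at the root, obtaining $\omega'$. The removed lengths are $b$ and $1-a$, with product at least $9/25$. The created lengths are $b_2+c$ and $a+b_1$. They sum to one, so their product is at most $1/4$. Put
$$W=\left(\frac{b(1-a)}{(a+b_1)(b_2+c)}\right)^q .$$
The new node $0$ has left fraction $a/(a+b_1)$, so
$$Y_\emptyset(\omega)\le\frac{Y_0(\omega')}{a+b_1}\le4\Big(\frac{25}{36}\Big)^qW\,Y_0(\omega').$$
Applying (2) twice and then (3), this case contributes at most $625(25/36)^q\,m\,\mathbb E\Phi$.

For $q=24$ we have $25(5/9)^q+625(25/36)^q<1/10$. The event $u_\emptyset>9/10$ is symmetric. Therefore $m\le10+m/5$, and so $m\le12.5$.

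Letting $K\to\infty$ in (3) proves the first inequality. By Cauchy–Schwarz,
$$(\mathbb E[\Psi\Phi])^2\le\mathbb E[\Psi\Phi\beta_v]\;\mathbb E[\Psi\Phi/\beta_v].$$
Together with the first inequality, this gives $\mathbb E[\Psi\Phi]\le12.5\,\mathbb E[\Psi\Phi\beta_v]$. The second inequality follows since $12.5^2<157$. ∎

### A.3 Proof of Theorem 4.1

For any positive real vector $d=(d_0,\dots,d_n)$, place $n$ data points in a root interval so that the gaps are $d_0,\dots,d_n$. Let $P_d$ be the probability that their outputs lie in $A$, and let $\Phi$ be the indicator of this event. We show that $P_d$ is differentiable in each $\ln d_i$, with
$$\left|\frac{\partial P_d}{\partial\ln d_i}\right|\le C\,P_d. \tag{4}$$
The theorem follows by Grönwall's inequality, changing one gap at a time.

**Step 1: stretching a gap.** Let $Z$ be the middle third of gap $i$, and let $z=d_i/3$. Let $\lambda_\theta$ be the measure with density $e^\theta$ on $Z$ and density one elsewhere. Running the construction with lengths measured by $\lambda_\theta$ is equivalent to replacing $d_i$ by $d_i(2+e^\theta)/3$. Call the resulting probability $P(\theta)$. Then $\partial P_d/\partial\ln d_i=3P'(0)$, provided that $P'(0)$ exists.

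Under $\lambda_\theta$, the conditional density of the cut $c_v$ is
$$\mathrm B(q,q)^{-1}\,e^{\theta\mathbf 1[c_v\in Z]}\,\frac{\lambda_\theta(I_{v0})^{q-1}\lambda_\theta(I_{v1})^{q-1}}{\lambda_\theta(I_v)^{2q-1}} .$$
Let $r_v(\theta)$ be its ratio to the density at $\theta=0$. Then $|(\ln r_v)'|\le2q-1$ for all $\theta$. Writing $\zeta(J)=|J\cap Z|/|J|$, the derivative at zero is
$$\sigma_v=\mathbf 1[c_v\in Z]+(q-1)\big(\zeta(I_{v0})+\zeta(I_{v1})\big)-(2q-1)\zeta(I_v).$$

Call $v$ *active* if $I_v$ meets $Z$ and contains a data point. An active interval contains one of the at most two data points bordering gap $i$, and it has length at least $z$. By (1), the number $N$ of active nodes is almost surely finite for every $\theta$, and has an exponential tail at $\theta=0$.

Explore the tree from the root, revealing cuts only at active nodes. Each unexplored subtree either contains no data point or has a law that does not depend on $\theta$. Hence, with expectations taken at $\theta=0$,
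$$P(\theta)=\mathbb E\Big[\Phi\prod_{v\text{ active}}r_v(\theta)\Big],\qquad
P'(0)=\mathbb E\Big[\Phi\sum_{v\text{ active}}\sigma_v\Big].$$
Differentiation is justified because $(2q-1)Ne^{(2q-1)N|\theta|}$ is integrable for small $|\theta|$.

**Step 2: bounding the derivative by balances.** Both children of $v$ have length at least $\beta_v|I_v|$. Therefore
$$\big|\sigma_v-\mathbf 1[c_v\in Z]\big|\le\frac{47z}{\beta_v|I_v|}.$$
Among active nodes with $c_v\in Z$, at most one has data points in both children, namely the node that separates the two ends of gap $i$. Every other such node has a child contained in gap $i$, and so $1\le3z/(\beta_v|I_v|)$. It follows that
$$\sum_{v\text{ active}}|\sigma_v|\le1+50\sum_x\sum_{v\in V(x)}\frac z{\beta_v|I_v|}, \tag{5}$$
where $x$ ranges over the data points bordering gap $i$, and $V(x)=\{v:x\in I_v,\ |I_v|\ge z\}$.

**Step 3: summing along a path.** The function $\Psi=z\,\mathbf 1[v\in V(x)]/|I_v|$ depends only on strict ancestors of $v$. Applying Lemma A.1 to each $v$ and summing,
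$$\mathbb E\Big[\Phi\sum_{v\in V(x)}\frac z{\beta_v|I_v|}\Big]\le157\,\mathbb E\Big[\Phi\sum_{v\in V(x)}\frac{z\beta_v}{|I_v|}\Big].$$
The set $V(x)$ is an initial segment of the path of $x$. If $v'$ follows $v$ on this path, then $|I_{v'}|\le(1-\beta_v)|I_v|$, and so
$$\frac{\beta_v}{|I_v|}\le\frac1{|I_{v'}|}-\frac1{|I_v|}.$$
By telescoping, all nodes of $V(x)$ except the last contribute at most $1$ to $\sum z\beta_v/|I_v|$. The last contributes at most $1/2$.

Substituting in (5) gives $|P'(0)|\le(1+50\cdot2\cdot157\cdot\frac32)P_d=23551\,P_d$. Since $3\cdot23551<10^5$, this proves (4). ∎

### A.4 Proof of Theorem 4.3

Put $p=e^{-\epsilon}<1/8$. The operations in a heap are partially ordered by the transitive closure of the relation "occurs earlier and does not commute". A heap is a *pyramid* if it has a unique maximal operation.

We use the following classical count [18, 21]. With one operation for each integer index, where indices commute exactly when they differ by at least two, there are $\binom{2j-1}{j}\le4^j/2$ pyramids of size $j\ge1$ whose maximal operation has a given index.

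**Correctness.** The *cone* of $x$ consists of the last operation involving $x$ and all its predecessors. It is empty if no operation involves $x$. The maximal operation has one of two indices, and each operation has two possible signs. So there are at most $8^j$ possible cones of size $j$.

A heap with cone $Q$ at $x$ factors as $QH'$, where $H'$ does not involve $x$. Removing the cones of $1,\dots,M$ in turn shows that $\sum_Hp^{|H|}\le(1-8p)^{-M}$. The key distribution is therefore well defined.

The same factorization shows that the cone of $x$ equals a given $Q$ with probability at most $p^{|Q|}$. Hence some cone has size at least $m$ with probability at most $M(8p)^m/(1-8p)$. This is at most $\delta$ for some $m=O_\epsilon(\log(M/\delta))$.

If all cones are smaller than $m$, every final interval has length at least $3^{-m}$, and $f$ is strictly increasing. Its values are less than $3^mM$, which gives the stated length.

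**Privacy.** Suppose that $X$ contains $i$ but not $i+1$, and that $X'$ is obtained by replacing $i$ with $i+1$. Appending $i^+$ to a heap hands the midpoint of $i$ to $i+1$ and changes nothing outside $\{i,i+1\}$. Thus $F_{Hi^+}(X')=F_H(X)$.

The map $H\mapsto Hi^+$ is injective, since deleting the last operation of index $i$ inverts it. It multiplies probabilities by $p$. Therefore
$$\Pr[f(X)\in A]\le e^\epsilon\Pr[f(X')\in A].$$
Appending $i^-$ gives the reverse inequality.

Any two columns of equal length are joined by $\|X-X'\|_1$ such unit moves. Pass through their coordinatewise minimum, which is reached from either column by always lowering the leftmost entry that is too large. ∎

### A.5 Proof of Theorem 5.1

For nonnegative integers $y,y'$, let $\Delta(y,y')$ be the bit length of their XOR, so that $\Delta(y,y)=0$. If $y'$ lies weakly between $y$ and $y''$, then
$$\Delta(y,y'')=\max\{\Delta(y,y'),\Delta(y',y'')\}. \tag{6}$$
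When $y\ne y''$, exactly one of the two terms attains this maximum.

**Step 1: derived maps.** Put $w=2\max(1,t/s)+2$, $n_0=3$ and $n_j=2n_{j-1}+w$. Then $n_h\le7\cdot2^h\max(1,t/s)$. So the *grid* $1,1+s,\dots,1+(n_h-1)s$ lies in $[M]$.

We define a binary family of integer intervals $J$, each with a random map $g_J$. An interval of level $j$ is spanned by $n_j$ consecutive grid points. The interval of level $h$ is spanned by the whole grid and carries $f$. An interval $J$ of level $j\ge1$ has two children:

- The left child is spanned by the first $n_{j-1}$ grid points of $J$. Its *anchor* is the next grid point.
- The right child is spanned by the last $n_{j-1}$ grid points of $J$. Its anchor is the preceding grid point.

A child with anchor $c$ carries the map $x\mapsto\Delta(g_J(x),g_J(c))$.

By (6), every $g_J$ is monotone. Moreover, $g_J(x)$ is determined by $f(x)$ and the values of $f$ at the anchors of $J$ and its ancestors. These anchors are grid points outside $J$.

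**Step 2: the largest jump of a window is near its ends.** A *window* is a subinterval $[a,b]$ consisting of $w$ consecutive grid steps in an interval $J$ of level at least one. Its *interior* is $[a+s,b-s]$, which has length $2\max(s,t)$.

Write $g=g_J$. If $g(a)\ne g(b)$, exactly one unit step $[y,y+1]$ of the window has $\Delta(g(y),g(y+1))=\Delta(g(a),g(b))$. Call it the *jump*. For a subinterval $Q=[x,x']$ of the interior, let $\mu(Q)$ be the probability that the jump exists and lies in $Q$. Then $\mu$ is additive over adjacent intervals.

The event defining $\mu(Q)$ is $\Delta(g(x),g(x'))=\Delta(g(a),g(b))>0$. It is a fixed test on the outputs at $a,x,x',b$ and the anchors. These points are pairwise at least $s$ apart whenever $|Q|\ge s$. Put $R=e^\epsilon$. Privacy gives
$$\mu(Q')\le R\,\mu(Q)+\delta \tag{7}$$
whenever $|Q|\ge s$ and $Q'$ extends $Q$ on one side by at most $t$, within the interior.

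We claim that the interior has mass at most $20k^2\delta/\eta$. Divide it into $2k$ blocks of length $\min(s,t)$. Every block has at least $k$ other blocks on one of its sides.

*Case $t\le s$.* Let the heaviest block have mass $p$, and let $Q$ consist of the $k$ blocks next to it on one side. Then $|Q|=s$ and $\mu(Q)\le kp$. By (7),
$$p\le(R-1)\mu(Q)+\delta\le(1-\eta)p+\delta .$$
The total mass is therefore at most $2k\delta/\eta$.

*Case $t\ge s$.* Let the lightest block have mass $p$. Extending it by $k$ blocks gives $(k+1)p\le Rp+\delta$, so $p\le\delta/(\eta k)$. At most three extensions turn this block into the whole interior. Since $R\le2k$, the total mass is at most $R^3p+3R^2\delta\le20k^2\delta/\eta$. This proves the claim.

Call a window *bad* if its jump lies in its interior. Intervals of the same level are disjoint, so there are at most $hn_h$ windows. The probability that some window is bad, or that $f$ has a tie on the grid, is at most
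$$hn_h\frac{20k^2\delta}\eta+n_h\delta\le\frac{147\cdot4^hk^3\delta}{\eta}<1 .$$
Fix an outcome of $f$ in which neither happens.

**Step 3: strict monotonicity passes to a child.** Suppose that $g_J$ is strictly monotone on the grid points of an interval $J$ of level $j\ge1$. Let $\ell_1,\dots,\ell_{n_j-1}$ be the values of $\Delta$ across its successive grid steps. They are positive, and by (6) every consecutive run of them has a unique maximum.

Since no window is bad, the maximum of a run of length $w$ is at one of its ends. The same holds for longer runs, because an interior maximum would be interior to some subrun of length $w$.

Starting from the whole sequence, repeatedly remove the maximum until $w-1$ entries remain. Every removal is from an end, and there are $n_j-w=2n_{j-1}$ removals. So at least $n_{j-1}$ of them come from the same end.

If this is the left end, then $\ell_1>\dots>\ell_{n_{j-1}}$. By (6), these are exactly the values of the left child's map on its grid points. The right end is symmetric. In either case, one child carries a map that is positive and strictly monotone on its grid points.

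**Step 4: the tower.** Starting from $f$, we obtain a chain $J_h\supset\dots\supset J_0$ of such intervals. Let $N_j$ be the largest value of $g_{J_j}$ on its grid points.

The interval $J_0$ carries three distinct positive values, so $N_0\ge3$. Also $N_{j-1}$ is at most the bit length of $N_j$, so $N_j\ge2^{N_{j-1}-1}$. By induction, $N_j\ge\mathrm{tow}(j)+2$. Finally, $N_{h-1}$ is the bit length of the XOR of two outputs of $f$. Hence $L\ge N_{h-1}\ge\mathrm{tow}(h-1)$. ∎
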